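\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\proj}{proj}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}

\title{Constraint languages with few subpowers\\ are tractable on every domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of relations $\Gamma$ has \emph{few subpowers} if primitive positive (pp) formulas over $\Gamma$ define at most $2^{p(n)}$ relations of arity $n$, for some polynomial $p$. On finite domains, this condition is known to put $\CSP(\Gamma)$ in P. We prove that it does so on every domain, with no model-theoretic or effectivity assumption. In particular, every finite language with short pp-definitions, in the sense of Bul\'in and Kompatscher, is tractable. We derive this from an algebraic statement: every finite $\omega$-categorical language with a quasi edge polymorphism is tractable. For $\omega$-categorical model-complete cores, we show that such a polymorphism exists if and only if the language has few subpowers. The proof develops a structure theory for operations that satisfy the edge identities only on finite sets, and uses Zhuk's universal algorithm for finite domains.
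\end{abstract}

\section{Introduction}

A \emph{constraint language} is a finite set $\Gamma$ of relations on a nonempty set $D$, its domain. The problem $\CSP(\Gamma)$ asks whether a given conjunction of atomic formulas over $\Gamma$ can be satisfied in $D$. Its complexity depends only on the relations that $\Gamma$ defines by primitive positive (pp) formulas. It is therefore natural to ask whether a language that defines few relations must be easy. We say that $\Gamma$ has \emph{few subpowers} if the logarithm of the number of its $n$-ary pp-definable relations is bounded by a polynomial in $n$.

For finite $D$ the answer is yes. Few subpowers is then equivalent to the existence of an \emph{edge polymorphism} \cite{BIMMVW}, which allows one to compute small generating sets of solution sets \cite{IMMVW}. Bul\'in and Kompatscher \cite{BK} studied a syntactic reason for having few subpowers, \emph{short pp-definitions}, and conjectured that on finite domains it is the only reason. Both notions speak only about formulas and make sense on every domain. The theory built around them, however, assumes that the domain is finite.

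On infinite domains, general tractability criteria are rare. Every decision problem is polynomial-time Turing equivalent to some $\CSP(\Gamma)$ \cite{BG}. Even $\omega$-categorical languages can have undecidable CSPs \cite{BN}, and they can be very hard while having highly symmetric polymorphisms \cite{GJKMP}. Most positive results therefore assume a finite presentation of the domain, typically by a finitely bounded homogeneous structure; see \cite{Bbook}. A notable exception is the theorem of Bodirsky and Dalmau \cite{BD} that $\omega$-categorical languages with a quasi near-unanimity polymorphism are solved by local consistency.

Our main result is that the counting condition needs no such assumption.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of relations on an arbitrary set. If $\Gamma$ has few subpowers, and in particular if it has short pp-definitions, then $\CSP(\Gamma)$ is in $\mathrm P$.
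\end{theorem}

It follows from an algebraic statement that contains the tractability results of both \cite{IMMVW} and \cite{BD} quoted above.

\begin{theorem}\label{thm:edge}
If an $\omega$-categorical constraint language $\Gamma$ has a quasi edge polymorphism, then $\CSP(\Gamma)$ is in $\mathrm P$.
\end{theorem}

We also show that an $\omega$-categorical model-complete core has few subpowers if and only if it has a quasi edge polymorphism (Theorem~\ref{thm:char}). Moreover, equivalence of pp-formulas is in P for every language with few subpowers (Corollary~\ref{cor:equiv}). Throughout, $\Gamma$ is fixed. Our algorithm uses finite tables that depend on $\Gamma$; we prove that they exist but do not compute them. We do not settle the conjecture of \cite{BK}.

The finite-domain algorithm does not carry over. The edge identities can only be arranged on one finite set at a time, the elements of $D$ need not have any effective description, and no finite part of $D$ need contain solutions of all satisfiable instances. We get around this in two steps. First, we show that a fixed finite part of $D$ does suffice for \emph{linear relaxations modulo a prime}. Second, we show that these relaxations, combined with local consistency, decide satisfiability. For this we contract a hypothetical counterexample to one with domains of bounded size, where a recent theorem of Zhuk \cite{Zhuk} applies.

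Several ideas come from earlier work. Our algorithm is a variant of cohomological consistency \cite{OC}. For the infinite clique, the first step is closely related to the crystals of Ciardo and \v Zivn\'y \cite{CZ}. Contraction by polynomials goes back to tame congruence theory \cite{HM} and to Mar\'oti \cite{Mar}. Proposition~\ref{prop:local} and Sections~\ref{sec:link} and~\ref{sec:ab} adapt arguments from \cite{BIMMVW,KS,Day,FM}. We prove these in full, because our algebras need not lie in a variety with an edge term.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} reduces to $\omega$-categorical languages and produces local edge operations. Section~\ref{sec:tools} develops their algebra. Section~\ref{sec:support} confines linear relaxations to a finite set, and Section~\ref{sec:main} proves the two theorems above. Section~\ref{sec:more} contains the further consequences, and Section~\ref{sec:disc} some open questions.

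\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $r_S$ for the restriction of a tuple $r$ to a set $S$ of coordinates.

\subsection{Few subpowers and short definitions}

A \emph{pp-formula} is built from relations of $\Gamma$ and equality by conjunction and existential quantification. Let $\langle\Gamma\rangle_n$ be the set of $n$-ary pp-definable relations, among which we count the empty relation.

\begin{definition}
A constraint language $\Gamma$ has \emph{few subpowers} if $|\langle\Gamma\rangle_n|\le 2^{p(n)}$ for a polynomial $p$. It has \emph{short pp-definitions} \cite{BK} if every member of $\langle\Gamma\rangle_n$ has a pp-definition of length polynomial in $n$.
\end{definition}

The second property implies the first, by counting formulas. We call $\Gamma$ \emph{$\omega$-categorical} if $D$ is at most countable and the automorphism group of $\Gamma$ has finitely many orbits on each $D^n$. The next lemma is close to a result of \cite{BHM}.

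\begin{lemma}\label{lem:fraisse}
Suppose that every $\langle\Gamma\rangle_n$ is finite. Then there is an $\omega$-categorical language $\Gamma'$ in the same signature, such that $\Gamma$ and $\Gamma'$ satisfy the same pp-sentences and the same implications between pp-formulas.
\end{lemma}

\begin{proof}
Take a symbol for every pp-definable relation $P$. Let $X$ be a finite set and $Q\subseteq D^X$ a nonempty pp-definable relation in which no two coordinates are always equal. Make $X$ into a structure by letting $P(x_1,\dots,x_n)$ hold when $(r_{x_1},\dots,r_{x_n})\in P$ for all $r\in Q$.

There are finitely many such structures of each size, and their substructures correspond to projections of $Q$. If $Q_1$ and $Q_2$ have the same projection to their common coordinates, then $Q_1\wedge Q_2$ gives an amalgam, after identifying coordinates that are always equal. So the class has an $\omega$-categorical Fra\"iss\'e limit.

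By induction, a pp-formula that defines $P$ in $\Gamma$ defines the relation named $P$ in the limit. For the existential step, note that $Q\subseteq\exists y\,P'$ implies that $Q\wedge P'$ projects onto $Q$, so the extension property supplies a witness. Every nonempty $P$ occurs as some $Q$, up to repeated coordinates, so no new implications arise. Let $\Gamma'$ be the reduct to the signature of $\Gamma$.
\end{proof}

\subsection{Polymorphisms}

A \emph{polymorphism} of $\Gamma$ is an operation on $D$ that preserves all its relations. We use three standard facts about $\omega$-categorical languages; see \cite{Bbook}.

\begin{itemize}
\item A relation is pp-definable if and only if all polymorphisms preserve it \cite{BN}. Hence the least pp-definable relation containing $t_1,\dots,t_m$ consists of the tuples $f(t_1,\dots,t_m)$, for polymorphisms $f$.
\item A countable structure maps homomorphically to $\Gamma$ if all its finite substructures do.
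\item $\Gamma$ is homomorphically equivalent to an $\omega$-categorical \emph{model-complete core} \cite{Bcore}, which we simply call a \emph{core}. In a core, every endomorphism agrees on each finite set with an automorphism, and every orbit of tuples is pp-definable. Adding finitely many singleton relations to a core gives a core.
\end{itemize}

\subsection{Local edge operations}

A $(k+1)$-ary operation $e$ is a \emph{$k$-edge operation on $F\subseteq D$} if, for all $x,y\in F$,
\begin{align*}
e(y,y,x,x,\dots,x)&=x,\\
e(y,x,y,x,\dots,x)&=x,\\
e(x,x,x,\dots,y,\dots,x)&=x\qquad\text{($y$ in any one position $\ge4$).}
\end{align*}
It is a \emph{quasi $k$-edge operation} if these identities hold on all of $D$ with right-hand side $e(x,\dots,x)$. We say that $\Gamma$ has \emph{local $k$-edge operations} if, for every finite $F$, some polymorphism is a $k$-edge operation on $F$. Adding dummy arguments, we always assume $k\ge3$.

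\begin{example}
Consider $(\N;\neq)$ and a finite $F\subseteq\N$. Send every triple in $F^3$ with a repeated entry to that entry, and send the other triples of $\N^3$ injectively into $\N\setminus F$. This is a polymorphism, and a dummy first argument makes it a $3$-edge operation on $F$. No polymorphism is an edge operation on all of $\N$: an idempotent polymorphism preserves every subset, so it restricts to a projection on a triangle.

Now equip $\N\times\Z_2$ with $\neq$ on the first coordinate and ternary linear equations on the second. This language has few subpowers. It is not homomorphically equivalent to a finite structure, and it has no quasi near-unanimity polymorphism.
\end{example}

\begin{proposition}\label{prop:local}
Let $\Gamma$ be $\omega$-categorical.
\begin{enumerate}
\item If $\Gamma$ has few subpowers, then it has local $k$-edge operations for some $k$.
\item If $\Gamma$ has local $k$-edge operations, then it has a quasi $k$-edge polymorphism.
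\item If $\Gamma$ has a quasi $k$-edge polymorphism, then its core has local $k$-edge operations.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose $k\ge3$ with $\log|\langle\Gamma\rangle_n|=o(n^k)$. Given tuples $x_i,y_i$ for $i\in[k]$, let $v^S$ have $y_i$ as its $i$th block if $i\in S$, and $x_i$ otherwise. Let $\Delta$ be a family of nonempty subsets of $[k]$. Call $\Gamma$ \emph{$\Delta$-closed} if, for all such tuples, every pp-definable relation containing all $v^S$ with $S\in\Delta$ contains $v^\emptyset$.

Equivalently, every finite $F$ has a \emph{$\Delta$-operation}. This is a polymorphism with arguments indexed by $\Delta$ that, for all $i\in[k]$ and $x,y\in F$, returns $x$ when given $y$ at the sets containing $i$ and $x$ elsewhere. To see the equivalence, take $x_i=\bar x$ and $y_i=\bar y$, where $\bar x,\bar y$ together list all pairs from $F$. Let
\[
\Delta_j=\{S:\emptyset\ne S\subseteq[j]\}\cup\{\{i\},\{1,i\}:j<i\le k\}.
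\]

\emph{$\Gamma$ is $\Delta_k$-closed.} For a $k$-subset $K\subseteq[n]$, let $t_K$ have $n$ blocks, equal to $\bar x$ on $K$ and to $\bar y$ elsewhere. If no $t_K$ were generated by the others, there would be $2^{\binom nk}$ pp-definable relations of arity $n|F|^2$. This fails for large $n$, so some polymorphism produces some $t_{K_0}$ from the others. Identify its arguments according to $K_0\setminus K$. The result is a $\Delta_k$-operation.

\emph{From $\Delta_j$ to $\Delta_{j-1}$, for $j\ge3$.} Let $Q$ contain $v^S$ for $S\in\Delta_{j-1}$, and let $t$ be a $\Delta_j$-operation on all entries. Let $c$ be the value of $t$ with $y_j$ at $\{j\}$ and $x_j$ elsewhere. Write $w^S$ for $v^S$ with $c$ in place of $y_j$. We obtain $w^{\{j\}}$ by applying $t$ to $v^{\{j\}}$ at $\{j\}$ and $v^{T\setminus\{j\}}$ at every other $T$. For $\emptyset\neq U\subseteq[j-1]$, we obtain $w^{U\cup\{j\}}$ by using $v^{\{1,j\}}$ at $\{j\}$, $v^{\{1\}}$ at the other sets containing $j$, and $v^U$ elsewhere. So $Q$ contains $w^S$ for all $S\in\Delta_j$, and hence $w^\emptyset=v^\emptyset$.

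\emph{From $\Delta_2$ to $\{\{1,2\},\{1\},\dots,\{k\}\}$.} Let $Q$ contain $v^{\{1,2\}}$ and all $v^{\{i\}}$. Let $t$ be a $\Delta_2$-operation, and define $c$ and $w^S$ as above with $j=1$. We obtain $w^{\{1\}}$ as before. For $w^{\{1,2\}}$, use $v^{\{1,2\}}$ at $\{1\}$ and $v^{\{2\}}$ elsewhere. For $w^{\{1,i\}}$ with $i\geq3$, use $v^{\{1,2\}}$ at $\{1\}$, $v^{\{2\}}$ at the other sets containing $1$, and $v^{\{i\}}$ elsewhere. Again $v^\emptyset\in Q$. The operations for this last family are the $k$-edge operations.

(2) Apply the second standard fact to the quotient of $\Gamma^{k+1}$ that identifies the tuples required to have equal values.

(3) The identities are preserved under composition with homomorphisms, so the core has a quasi $k$-edge polymorphism $e$. On a finite $F$, the endomorphism $e(x,\dots,x)$ agrees with an automorphism $\gamma$. Then $\gamma^{-1}e$ is an edge operation on $F$.
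\end{proof}

\section{Universal-algebraic tools}\label{sec:tools}

In this section $\Gamma$ is $\omega$-categorical and has local $k$-edge operations. We regard $D$ as an algebra whose basic operations are all the polymorphisms. A \emph{sort} is a quotient of a nonempty subalgebra of a finite power of $D$. Up to isomorphism, sorts are closed under finite products, nonempty subalgebras and quotients.

Subalgebras are unions of orbits, so every sort has finitely many subalgebras and congruences. If $\Gamma$ is a core, then every orbit in a sort is a subalgebra. A \emph{polynomial} of a sort is a polymorphism with some arguments replaced by elements of the sort. Polynomials of a quotient lift to the sort.

Whenever finitely many elements of some sorts are under discussion, $e$ denotes a polymorphism that is an edge operation on them. We put
\[
m(x,y,z)=e(y,x,z,x,\dots,x),\qquad\text{so that}\qquad m(x,y,y)=x
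\]
on these elements.

\subsection{Linkedness}\label{sec:link}

Let $P\le A_1\times\dots\times A_k$, and let $h$ be a tuple in the product. An \emph{$i$-neighbor} of $h$ is a tuple of $P$ that agrees with $h$ outside coordinate $i$. We view $P$ as a bipartite graph between $A_1$ and $A_2\times\dots\times A_k$, and call two vertices \emph{linked} if a walk joins them. Linkedness is a congruence on $\proj_1P$, and the tuples whose two parts are linked form a subalgebra. The same applies to any other coordinate.

\begin{lemma}\label{lem:link}
Suppose that $h$ has an $i$-neighbor for every $i\in[k]$. If $h_1$ is linked to $h'=(h_2,\dots,h_k)$, then $h\in P$.
\end{lemma}

\begin{proof}
Let $e$ be an edge operation on a finite set, and let $e'$ be one on the image of that set under $e$. Define $q(u,v,w,z_2,\dots,z_k)$ as
\[
e'\bigl(e(u,u,w,z_2,\dots,z_2),\ e(z_2,z_2,w,z_3,\dots,z_k),\ e(v,u,w,z_2,\dots,z_2),\ z_3,\dots,z_k\bigr).
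\]
On the finite set, substitution gives
\[
q(x,y,y,x,\dots,x)=x,\qquad q(y,y,x,x,\dots,z,\dots,x)=x,
\]
with $z$ in any one of the last $k-1$ positions.

Let $n^i$ be the neighbors, and suppose that a shortest walk $h_1,b,a,\dots,h'$ has length at least three. Choose $q$ for the elements involved. The polynomial
\[
f(x)=q\bigl((h_1,b),(a,b),x,n^2,\dots,n^k\bigr)
\]
preserves $P$, sends $a$ to $h_1$, and fixes $h'$. It maps the part of the walk that starts at $a$ to a shorter walk from $h_1$ to $h'$, a contradiction.
\end{proof}

We apply the lemma to relations of larger arity by grouping their coordinates into $k$ blocks.

\subsection{Abelian congruences}\label{sec:ab}

\begin{lemma}\label{lem:modular}
The congruence lattice of every sort is modular.
\end{lemma}

\begin{proof}
Let $m_i(x,y,u,z)$ run through the list
\begin{gather*}
x,\quad e(y,x,u,x,\dots,x),\quad e(y,y,z,x,\dots,x),\quad e(u,u,z,x,\dots,x),\\
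e(z,z,z,y,x,\dots,x),\quad e(z,z,z,u,x,\dots,x),\quad\dots,\quad e(z,\dots,z,u),\quad z.
\end{gather*}
Locally, these are Day terms: $m_i(x,y,y,x)=x$, and consecutive operations agree either on $(x,x,z,z)$ or on $(x,y,y,z)$.

Let $\alpha$ and $\beta\le\gamma$ be congruences, and put $\delta=\beta\vee(\alpha\wedge\gamma)$. Let $T_0=\alpha$ and $T_{n+1}=T_n\circ\beta\circ T_n$. It suffices to show $\gamma\cap T_n\subseteq\delta$, which is clear for $n=0$. Suppose that $(a,d)\in\gamma$ and $a\mathrel{T_n}b\mathrel\beta c\mathrel{T_n}d$. The elements $m_i(a,a,d,d)$ and $m_i(a,b,c,d)$ are $T_n$-related and lie in the $\gamma$-class of $a$. By induction they are $\delta$-related. The second is also $\beta$-related to $m_i(a,b,b,d)$. Going through the list gives $(a,d)\in\delta$.
\end{proof}

A congruence $\alpha$ is \emph{abelian} if
\begin{equation}\label{eq:tc}
f(a,\bar b)=f(a,\bar b')\ \Longrightarrow\ f(a',\bar b)=f(a',\bar b')
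\end{equation}
for all polynomials $f$ and all pairs $(a,a'),(b_j,b'_j)\in\alpha$. A cover $\theta\prec\alpha$ of congruences is abelian if $\alpha/\theta$ is.

\begin{lemma}\label{lem:abelian}
Let $\alpha$ be an abelian congruence of a sort.
\begin{enumerate}
\item If $(x,y)\in\alpha$, then $m(x,x,y)=y$.
\item $\alpha$ permutes with every congruence.
\item If $\Gamma$ is a core, then the classes of $\alpha$ have bounded finite size.
\end{enumerate}
Moreover, for any congruences with $\theta\prec\beta$ and $\beta\wedge\delta=\theta$, the cover $\theta\prec\beta$ is abelian if and only if $\delta\prec\beta\vee\delta$ is.
\end{lemma}

\begin{proof}
(1) Changing an argument in position $\ge4$ of $e(x,\dots,x)$ to $y$ does not change the value. By \eqref{eq:tc}, the restriction of $e$ to $\{x,y\}$ does not depend on these positions. So $m(x,x,y)=e(x,x,y,y,\dots,y)=y$.

(2) If $a\mathrel\alpha b\mathrel\delta c$, then $a\mathrel\delta m(c,b,a)\mathrel\alpha c$.

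(3) By Ramsey's theorem, an infinite class contains distinct $a,b,c$ such that $(a,b)$, $(a,c)$ and $(b,c)$ lie in one orbit. Applying $m$ puts $(b,b)$ in this orbit, which is absurd. The sizes are bounded because there are finitely many orbits.

For the last claim we may assume $\theta=0$. Two $\beta$-related elements are then $\delta$-related only if they are equal. So, for pairs from $\beta$, condition \eqref{eq:tc} is equivalent to its version modulo $\delta$. This proves the `if' part. If $\beta$ is abelian, then by (2) every pair of $(\beta\vee\delta)/\delta$ comes from a pair of $\beta$, which proves the converse.
\end{proof}

\begin{lemma}\label{lem:criterion}
Let $P\le A_1\times\dots\times A_k$ with $\proj_1P=A_1$, and let $\alpha$ be a minimal nonzero congruence of $A_1$. Suppose that $h\notin P$ has an $i$-neighbor $n^i$ for every $i$, and that $(h_1,n^1_1)\in\alpha$. Then $\alpha$ is abelian.
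\end{lemma}

\begin{proof}
Enlarge $P$ to the set of all tuples whose third entry is linked to the rest. By Lemma~\ref{lem:link}, $h$ stays outside. Now, if two tuples of $P$ differ only in coordinate $3$, then their third entries can be interchanged in every tuple of $P$.

By Lemma~\ref{lem:link} again, $h_1$ and $n^1_1$ are not linked, so linkedness on $A_1$ meets $\alpha$ in $0$. Thus two tuples of $P$ that agree outside coordinate $1$, and are $\alpha$-related there, are equal.

For $i=2,3$ let
\[
\tau_i=\{(s_1,s'_1)\in\alpha: s,s'\in P\text{ agree outside }\{1,i\}\}.
\]
This is a reflexive symmetric subalgebra containing $(n^1_1,h_1)$, so its transitive closure is $\alpha$.

We first verify \eqref{eq:tc} for $(a,a')\in\tau_2$ and $(b_j,b_j')\in\tau_3$. Lift $f$ to $P$, and let $s,s'$ and $\bar t,\bar t'$ witness these pairs. By the premise of \eqref{eq:tc}, the tuples $f(s,\bar t)$ and $f(s,\bar t')$ differ at most in coordinate $3$. The tuples $f(s',\bar t)$ and $f(s',\bar t')$ have the same two third entries, and agree outside $\{1,3\}$. Replacing one third entry by the other shows that their first entries are equal, as required.

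By transitivity, \eqref{eq:tc} holds for $(a,a')\in\alpha$ and $(b_j,b'_j)\in\tau_3$. The proof of Lemma~\ref{lem:abelian}(1) now gives $m(y,y,z)=z$ for $(y,z)\in\tau_3$. So $x\mathrel{\tau_3}y\mathrel{\tau_3}z$ implies $x=m(x,y,y)\mathrel{\tau_3}m(y,y,z)=z$. Hence $\tau_3=\alpha$.
\end{proof}

\subsection{Neutral sets}

An operation $g$ is \emph{near-unanimous} (NU) on a set $Y$ if $g(x,\dots,y,\dots,x)=x$ for all $x,y\in Y$ and all positions of the single $y$.

\begin{definition}
A subset of a sort is \emph{neutral} if each of its finite subsets has an NU polynomial, of some arity $\ge3$.
\end{definition}

Singletons are neutral, and so are images of neutral sets in quotients. A neutral set meets each class of an abelian congruence at most once. Indeed, by \eqref{eq:tc}, a polynomial that is NU on two elements of such a class is constant on them.

\begin{lemma}\label{lem:idem}
Let $Y\subseteq Z$ be finite subsets of a sort, and let $\theta$ be a congruence. If some polynomial is NU on $Y$ modulo $\theta$, then there is such a polynomial $g$ with $g(z,\dots,z)=z$ for all $z\in Z$.
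\end{lemma}

\begin{proof}
If $g_0$ is the given polynomial, take $e\bigl(g_0(x_0,\dots,x_0),x_0,g_0(\bar x),y_3,\dots,y_k\bigr)$, where all the variables $x_0,\bar x,y_i$ are distinct.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\Gamma$ be a core, $\alpha$ a minimal nonzero congruence of a sort $A$, and $N\subseteq A/\alpha$ a neutral set.
\begin{enumerate}
\item If $\alpha$ is nonabelian, then the preimage of $N$ in $A$ is neutral.
\item If $\alpha$ is abelian, then some neutral subset of $A$ maps bijectively onto $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be a finite subset of the preimage. By Lemma~\ref{lem:idem}, some polynomial $g$, of arity $K$, is idempotent on $Y$ and NU on $Y$ modulo $\alpha$.

(1) Let $W$ consist of the tuples of $Y^{K+k}$ that are constant apart from at most one position. For $I\subseteq W$, let $P_I\le A^I\times(A/\alpha)^{W\setminus I}$ consist of the restrictions of all $(K+k)$-ary polynomials. Let $h_I$ be the tuple of majority values. We need $h_W\in P_W$.

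Otherwise, let $I$ be minimal with $h_I\notin P_I$. If $|I|\le k$, there are $K$ positions in which no member of $I$ deviates from its majority. Applying $g$ to these positions gives $h_I$. So $|I|>k$. By minimality, $h_I$ has a neighbor at every coordinate in $I$, and it differs from $h_I$ within $\alpha$. Form $k$ blocks that all meet $I$, the first being a single coordinate. Constant polynomials show that $P_I$ projects onto $A$ there. By Lemma~\ref{lem:criterion}, $\alpha$ is abelian, a contradiction.

(2) The classes are finite, so by compactness we may assume that $N$ is finite. Let $Y$ be its whole preimage. For $o\in Y$ put $g_i(x)=g(o,\dots,x,\dots,o)$, with $x$ in position $i$. Define
\[
w_0(x)=x,\qquad w_i(x)=m\bigl(w_{i-1}(x),g_i(x),o\bigr),\qquad s_o=w_K.
\]
For $x\in Y$ we have $g_i(x)\mathrel\alpha o$. So $s_o$ maps every class in $Y$ into itself.

The class of $o$, with the operations $m$ and $g$, is an abelian Mal'tsev algebra, and is therefore affine \cite{FM}. With $o$ as zero, it satisfies $m(x,y,z)=x-y+z$ and $x=g(x,\dots,x)=\sum_ig_i(x)$. Thus $s_o$ is constant on this class.

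Let $s$ be the composite of all the $s_o$. Then $s(Y)$ has one point in each class of $Y$, and $s\circ g$ is NU on it.
\end{proof}

\section{Linear relaxations with bounded support}\label{sec:support}

In this section $\Gamma$ is a core with local $k$-edge operations, and $p$ is a prime. A \emph{measure} on a set is a finitely supported function to $\Z_p$. Its \emph{mass} is the sum of its values, and $\delta_a$ is the unit measure at $a$. The image of a measure under a map is obtained by summing over fibers. Operations act on measures multilinearly.

\subsection{Gluing measures}

\begin{lemma}\label{lem:glue}
Let $\beta_1,\dots,\beta_r$ be congruences of a sort $A$ such that every class of their join $\beta$ is neutral. Let $\mu_i$ be measures on $A/\beta_i$ such that $\mu_i$ and $\mu_j$ always have the same image in $A/(\beta_i\vee\beta_j)$. Then some measure on $A$ has the images $\mu_1,\dots,\mu_r$ and vanishes on every $\beta$-class on which they all vanish.
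\end{lemma}

\begin{proof}
For $\alpha\le\beta$, let $I(\alpha)$ be the space of measures with zero image in $A/\alpha$. It is spanned by the $\delta_a-\delta_b$ with $(a,b)\in\alpha$, so $I(\alpha\vee\alpha')=I(\alpha)+I(\alpha')$. Let $J(\alpha_1,\dots,\alpha_r)$ be the span of all $f(\xi_1,\dots,\xi_r)$, where $f$ is a polynomial and $\xi_i\in I(\alpha_i)$. For $r=0$ this is the space of all measures.

We prove two claims by induction on $r$, for all $\alpha_1,\dots,\alpha_r\le\beta$.
\begin{enumerate}
\item[(D)] For each class $N$ of $\bigvee_i\alpha_i$, the space of measures on $N$ has a decomposition $\bigoplus_{T\subseteq[r]}M_T$ in which the measures belonging to $I(\alpha_i)$ form $\bigoplus_{T\ni i}M_T$.
\item[(P)] $\bigcap_iI(\alpha_i)=J(\alpha_1,\dots,\alpha_r)$.
\end{enumerate}
Both are clear for $r\le1$, as is the inclusion $\supseteq$ in (P). Let $r\ge2$ and write $I_T=\bigcap_{i\in T}I(\alpha_i)$.

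To prove (D), we first note that
\begin{equation}\label{eq:dist}
I_T\cap\sum_{i\notin T}I(\alpha_i)=\sum_{i\notin T}I_{T\cup\{i\}}.
\end{equation}
This is trivial if $|T|\ge r-1$. Otherwise the left side is an intersection of fewer than $r$ spaces of the form $I(\alpha)$, so \eqref{eq:dist} follows from (P) and multilinearity.

All these spaces are direct sums over the classes $N$, so we restrict to one class. Let $M_T$ be a complement of the space \eqref{eq:dist} in $I_T$. Downward induction gives $I_T=\sum_{T'\supseteq T}M_{T'}$. Suppose that $\sum_T\xi_T=0$ with $\xi_T\in M_T$, and that $T$ is minimal with $\xi_T\ne0$. Then $\xi_T$ lies in the space \eqref{eq:dist}, a contradiction. This proves (D). Since $\sum_iI(\alpha_i)$ contains all measures of mass zero on $N$, we can take $M_\emptyset=\Z_p\delta_o$ for some $o\in N$.

To prove (P), let $\nu\in I_{[r]}$ be supported in $N$. Write $\delta_x=\sum_T\delta_{x,T}$ according to (D); thus $\delta_{x,\emptyset}=\delta_o$. Let $Y\subseteq N$ be a finite set that contains each $x$ in the support of $\nu$, together with the supports of its components $\delta_{x,T}$. Let $g$ be a polynomial of arity $K$ that is NU on $Y$. Then
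\[
\nu=\sum_x\nu(x)\,g(\delta_x,\dots,\delta_x)
=\sum_{T_1,\dots,T_K}\ \sum_x\nu(x)\,g(\delta_{x,T_1},\dots,\delta_{x,T_K}).
\]
Consider one inner sum.
\begin{itemize}
\item If some $i$ lies in no $T_j$, then $g(\delta_{x,T_1},\dots,\delta_{x,T_K})$ depends only on $x/\alpha_i$. The sum is zero because $\nu\in I(\alpha_i)$.
\item If exactly one $T_j$ is nonempty, then every term is zero, because $g$ is NU and $\delta_{x,T_j}$ has mass zero.
\item Otherwise, $[r]$ is a disjoint union of \emph{proper} subsets $T'_j\subseteq T_j$. By induction, $\delta_{x,T_j}\in J((\alpha_i)_{i\in T'_j})$. Composing polynomials puts every term in $J(\alpha_1,\dots,\alpha_r)$.
\end{itemize}
This proves (P).

Finally, apply (D) to $\beta_1,\dots,\beta_r$. On each class, $\mu_i$ prescribes the components indexed by the sets $T\not\ni i$. These prescriptions agree by hypothesis. Take zero as the component indexed by $[r]$.
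\end{proof}

\subsection{Removing the abelian covers}

Gluing fails in the presence of linear equations. The next lemma finds a part of a sort in which abelian covers leave no choice, while nonabelian covers keep all their freedom.

\begin{lemma}\label{lem:skeleton}
Every sort $R$ has a nonempty neutral subset $N$ such that, for every cover $\theta\prec\alpha$ in $\Con(R)$:
\begin{enumerate}
\item if the cover is abelian, then $N/\theta\to N/\alpha$ is bijective;
\item otherwise, $N/\theta$ is a union of classes of $\alpha/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a maximal chain in $\Con(R)$. Start from the one-element quotient and apply Lemma~\ref{lem:lift} down the chain. The resulting set $N$ is neutral, which gives (1) for all covers. It satisfies (2) along the chain.

In a finite modular lattice, any two maximal chains are connected by exchanging one element at a time. So suppose that (2) holds along $\theta\prec\alpha\prec\gamma$, and let $\theta\prec\beta\prec\gamma$ with $\beta\ne\alpha$. By Lemma~\ref{lem:abelian}, opposite sides of this square are both abelian or both nonabelian. If all four are abelian, there is nothing to prove. If none is, then $N/\theta$ is a union of $\gamma/\theta$-classes and (2) is clear.

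Suppose that only $\theta\prec\alpha$ and $\beta\prec\gamma$ are nonabelian. Then $\gamma=\alpha\circ\beta$. Since $N/\theta$ is a union of $\alpha/\theta$-classes, $N/\beta$ is a union of $\gamma/\beta$-classes.

Suppose that only $\alpha\prec\gamma$ and $\theta\prec\beta$ are nonabelian. Let $r\in N$ and $r\mathrel\beta x$. By (2) for $\alpha\prec\gamma$, there is $r'\in N$ with $r'\mathrel\alpha x$. Then $r\mathrel\gamma r'$, and (1) gives $r\mathrel\beta r'$. So $(x,r')\in\alpha\wedge\beta=\theta$, as required.
\end{proof}

A family of measures $\mu_S$ on $D^S$, indexed by the subsets $S\subseteq V$ with $|S|\le\ell$, is \emph{coherent of level $\ell$} if each has mass $1$ and $\mu_T$ projects to $\mu_S$ whenever $S\subseteq T$.

\begin{theorem}\label{thm:support}
Let $\Gamma$ be a core with local edge operations. For every $\ell$ and every prime $p$, there is a finite $F\subseteq D$ with the following property. For every finite $V$ and every $s\in D^V$, there is a coherent family of level $\ell$ in which each $\mu_S$ is supported on tuples of $F^S$ from the orbit of $s_S$.
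\end{theorem}

\begin{proof}
Let $R$ be the orbit of $s$, and take $N\subseteq R$ from Lemma~\ref{lem:skeleton}. Let $\eta_S$ be the kernel of the projection to $S$, so that $R/\eta_S$ is the orbit of $s_S$. Call a congruence \emph{local} if it contains some $\eta_S$ with $|S|\le\ell$.

For each local $\theta$, we construct a measure $\mu_\theta$ supported in $N/\theta$ whose image modulo any $\theta'\ge\theta$ is $\mu_{\theta'}$. We use induction on the \emph{depth} of $\theta$, the length of the interval $[\theta,1]$. At depth zero, take the unit measure. Otherwise, let $\beta_1,\dots,\beta_r$ be the covers of $\theta$. It is enough to obtain the right images modulo these.

Suppose that one cover, say $\beta_1$, is abelian. Pull $\mu_{\beta_1}$ back along the bijection $N/\theta\to N/\beta_1$. For $i\ne1$, the cover $\beta_i\prec\beta_i\vee\beta_1$ is abelian. So a measure on $N/\beta_i$ is determined by its image modulo $\beta_i\vee\beta_1$. Hence the image of $\mu_\theta$ modulo $\beta_i$ is $\mu_{\beta_i}$.

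Suppose that all covers are nonabelian, and let $\beta$ be their join. Each proper step of the chain $\theta\le\beta_1\le\beta_1\vee\beta_2\le\dots\le\beta$ is a nonabelian cover. So the classes of $\beta/\theta$ are neutral by Lemma~\ref{lem:lift}, and $N/\theta$ is a union of such classes. Lemma~\ref{lem:glue} supplies $\mu_\theta$, and its support lies in $N/\theta$.

It remains to bound the supports independently of $V$ and $s$. Let $\mathcal S$ be the finite family of quotients of orbits of tuples of length at most $\ell$. For local $\theta$, the sort $R/\theta$ is isomorphic to a member of $\mathcal S$. In particular, the depths are bounded. There are finitely many homomorphisms between members of $\mathcal S$, since their graphs are subalgebras. So any finite set of elements of these sorts lies in a finite set $E$ closed under the homomorphisms. Such an $E$ determines a subset of $R/\theta$ that does not depend on the chosen isomorphism.

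Assume that a finite closed set $E_j$, independent of $s$, supports all the measures of depth at most $j$. Consider depth $j+1$. In the first case, the new support lies in a preimage of $E_j$ under an abelian cover, which is finite. In the second case, there are finitely many possibilities for the member of $\mathcal S$ and the measures to be glued, and we fix one outcome of Lemma~\ref{lem:glue} for each in advance. This yields $E_{j+1}$.

Finally, put $\mu_S=\mu_{\eta_S}$, and let $F$ consist of the entries of the tuples in the last set $E_j$.
\end{proof}

\section{Main result}\label{sec:main}

Let $\Gamma$ be a core with local $k$-edge operations, and let $\rho\ge1$ bound the arities of its relations.

\begin{definition}
A \emph{strategy of level $\ell$} for an instance with variable set $V$ is a family of nonempty sets $H_S$ of assignments to $S$, for $S\subseteq V$ with $|S|\le\ell$, such that:
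\begin{enumerate}
\item[(S1)] every $h\in H_S$ satisfies the constraints whose variables lie in $S$;
\item[(S2)] $\proj_SH_T=H_S$ whenever $S\subseteq T$;
\item[(S3)] for every prime $p\le\ell$ and every $h\in H_S$, there is a coherent family of level $\ell$ over $\Z_p$ with $\mu_S=\delta_h$ and each $\mu_T$ supported in $H_T$.
\end{enumerate}
\end{definition}

We need two operations on strategies. First, a family of maps, one for each variable, that preserves the constraints sends strategies to strategies. Second, we can \emph{condition} on $h\in H_S$ by putting
\[
H'_T=\{g_T: g\in H_{S\cup T},\ g_S=h\}.
\]
This is a strategy of level $\ell-|S|$. To get (S3) at $g_T$, take a family with $\mu_{S\cup T}=\delta_g$, restrict each $\mu_{S\cup U}$ to the tuples extending $h$, and project to $U$.

\subsection{Finite domains}

The \emph{$\kappa$th level of the affine relaxation modulo $p$} asks for measures of mass $1$ on the joint values of every set of at most $\kappa$ variables and constraints. They must be consistent under forgetting a member of the set, and under passing from a constraint to one of its variables.

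\begin{theorem}[{Zhuk \cite[Theorem 1.1]{Zhuk}}]\label{thm:zhuk}
For a language on a finite set $A$ with a weak near-unanimity polymorphism, the following algorithm solves the CSP. Repeatedly delete a value $a$ of a variable $v$ if, after setting $v=a$ and establishing arc consistency, level $\lfloor|A|/2\rfloor$ of the affine relaxation modulo some prime $p\le|A|$ has no solution. Accept if no domain becomes empty.
\end{theorem}

\begin{corollary}\label{cor:finite}
For every $B$ there is $\ell_0=\ell_0(B,k,\rho)\ge\rho$ with the following property. Suppose that each variable of an instance has a domain of size at most $B$ with its own $k$-edge operation, and that the constraints have arity at most $\rho$ and are preserved by these operations. If the instance has a strategy of level $\ell_0$, then it has a solution.
\end{corollary}

\begin{proof}
We may assume $B\ge2$. Up to isomorphism, there are finitely many algebras of size at most $B$ whose only operation is a $k$-edge operation. They are idempotent, so each embeds into their product $A$. The invariant relations of $A$ of arity at most $\rho$ have a weak near-unanimity polymorphism \cite{MM}, and we regard the instance as one over this language.

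Take $\ell_0=\rho|A|+1$. For $a\in H_{\{v\}}$, conditioning on $v=a$ gives arc consistent subdomains, and solutions of all the relaxations within them. So Zhuk's algorithm never deletes a value of $H_{\{v\}}$, and it accepts.
\end{proof}

\subsection{Contracting a counterexample}

For each of the finitely many nonempty subalgebras $A\le D$, fix a maximal chain of congruences $0=\theta_0\prec\theta_1\prec\dots\prec1$. Multiply the largest class sizes of $\theta_i/\theta_{i-1}$ over the abelian steps of the chain. Let $B$ be the largest of these products. It is finite by Lemma~\ref{lem:abelian}, and depends only on $\Gamma$.

Fix a nonempty $R\le D^V$ and a set $S\subseteq V$ with $|S|\ge2k$, and put $P=\proj_SR$. A \emph{configuration} is a family $Z=(Z_v)_{v\in V}$ of nonempty subsets of $D$ such that:
\begin{enumerate}
\item[(C1)] for $v\in S$, the set $Z_v$ is a singleton $\{h_v\}$, and $h=(h_v)_{v\in S}\notin P$;
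\item[(C2)] for all $v\in V$, $y\in Z_v$ and two-element sets $U\subseteq S$, some $r\in R$ has $r_v=y$ and agrees with $h$ on $S\setminus U$.
\end{enumerate}
A unary polynomial $f$ of $R$ acts coordinatewise. If $f(h)\notin P$, then $f(Z)$ is again a configuration. Call $Z$ \emph{small} if $|Z_v|\le B$ for all $v$.

\begin{lemma}\label{lem:contract}
Every finite configuration is mapped onto a small configuration by a polynomial of $R$.
\end{lemma}

\begin{proof}
For $y,y'\in\proj_vR$, let $d(y,y')$ be the least $i$ with $(y,y')\in\theta_i$ in the chain fixed for $\proj_vR$. Polynomials do not increase $d$. Among the polynomials $f$ with $f(h)\notin P$, choose one that minimizes
\[
\sum_v\ \sum_{y,y'\in Z_v}d(f(y),f(y')).
\]
From now on, $Z$ and $h$ denote the images under this polynomial. We claim that any two distinct elements of any $Z_v$ first become congruent at an abelian step. By the definition of $B$, this makes $Z$ small.

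Suppose instead that $y,y'\in Z_v$ and that $i=d(y,y')$ is a nonabelian step. By Lemma~\ref{lem:lift}(1), some polynomial of $\proj_vR$ is NU on $\{y,y'\}$ modulo $\theta_{i-1}$. Take disjoint two-element sets $U,U'\subseteq S$. By (C2), there are $r,r'\in R$ with $r_v=r'_v=y$ that agree with $h$ on $S\setminus U$ and on $S\setminus U'$, respectively. Lift the NU polynomial to $R$ and apply Lemma~\ref{lem:idem}. We obtain a polynomial $g$ of $R$ that is idempotent on $r$ and $r'$, and whose $v$th coordinate is still NU on $\{y,y'\}$ modulo $\theta_{i-1}$.

Split $S$ into $k$ blocks of size at least two, the first being $U$. By (C2), $h$ has a neighbor in $P$ for each block. By Lemma~\ref{lem:link}, $r'_U=h_U$ is not linked to $h_{S\setminus U}$, and so it is not linked to $r_U$.

Pass from $r'=g(r',\dots,r')$ to $r=g(r,\dots,r)$ by changing one argument at a time. At some step, the restrictions to $U$ are not linked. So there is a polynomial
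\[
f'(x)=g(r,\dots,r,x,r',\dots,r')
\]
for which $f'(r')_U$ and $f'(r)_U$ are not linked. The tuple $f'(h)$ agrees with $f'(r')$ on $U$ and with $f'(r)$ on $S\setminus U$. Hence $f'(h)\notin P$. In coordinate $v$, near-unanimity gives $f'(y)\mathrel{\theta_{i-1}}f'(y')$. This contradicts minimality.
\end{proof}

\begin{proposition}\label{prop:sound}
Let $\ell=2k+\rho+\ell_0(B,k,\rho)$. Every instance of $\CSP(\Gamma)$ with a strategy of level $\ell$ has a solution.
\end{proposition}

\begin{proof}
Let $H$ be the strategy. Call a set of constraints \emph{$j$-full} if every $h\in H_S$ with $|S|\le j$ extends to a solution of these constraints. The empty set is $(2k+\rho)$-full. Add the constraints one at a time. If $(2k+\rho)$-fullness is never lost, we are done.

Otherwise, let $X$ be the first set of constraints for which it fails, and let $R$ be the solution set of $X$. Then $X$ is still $2k$-full: extend $h$ within $H$ to the variables of the last constraint, and use fullness of the preceding set. Choose $S$ of least size such that some $h\in H_S$ is not in $\proj_SR$. Thus $2k<|S|\le2k+\rho$.

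Conditioning on $h$ gives a strategy $H'$ of level $\ell_0$. The sets $Z^\infty_v=H'_{\{v\}}$ form a configuration. Indeed, (C2) holds because $(S\setminus U)\cup\{v\}$ is smaller than $S$.

Regard a configuration as a multi-sorted structure, with a domain $Z_v$ for each variable and an induced relation for each constraint of $X$. Polynomials of $R$ are homomorphisms between such structures. By Lemma~\ref{lem:contract}, every finite part of $Z^\infty$ maps to a small configuration. There are finitely many small configurations up to isomorphism. So, by K\"onig's lemma, $Z^\infty$ maps to a single small configuration $Z^0$.

Given a small $Z^i$, take a polymorphism $e_i$ that is an edge operation on all its elements, and put $Y^i_v=e_i(Z^i_v,\dots,Z^i_v)$. Applying $e_i$ to witnesses for (C2) shows that $Y^i$ is a finite configuration, and it contains $Z^i$. Map it onto a small configuration $Z^{i+1}$. For some $i<j$ we have $Z^i\cong Z^j$, so there is a homomorphism $Y^i\to Z^i$.

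Let $W\subseteq Z^i$ be a smallest induced substructure to which $Z^i$ maps. Every endomorphism of $W$ is an automorphism. So there is a homomorphism $\psi\colon Y^i\to W$ that is the identity on $W$. Then $\psi\circ e_i$ gives a $k$-edge operation on each $W_v$, and these operations preserve the relations of $W$.

The image of $H'$ in $W$ is a strategy of level $\ell_0$ for $X$ with the domains $W_v$. By Corollary~\ref{cor:finite}, $X$ has a solution in $W\subseteq Z^i$. This contradicts (C1) for $Z^i$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Homomorphically equivalent languages have the same CSP. By Proposition~\ref{prop:local}(3), we may therefore assume that $\Gamma$ is a core with local edge operations. Take $\ell$ from Proposition~\ref{prop:sound}.

Fix a representative $h$ of each orbit of tuples of length at most $\ell$. Adding the entries of $h$ as singleton relations gives a core $\Gamma_h$. It has local edge operations, since an edge operation on a set containing these entries fixes them. Let $F$ be the union of the finite sets given by Theorem~\ref{thm:support} for all $\Gamma_h$, level $\ell$, and all primes $p\le\ell$.

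The algorithm stores, for every set $S$ of at most $\ell$ variables, a union of orbits $H_S\subseteq D^S$. Initially these are all the orbits satisfying (S1). It repeatedly deletes an orbit from $H_S$ in either of two cases:
\begin{itemize}
\item the orbit violates (S2), because one of its projections is missing or it has no extension to some $H_T$;
\item for its representative $h$ and some prime $p\le\ell$, there is no coherent family with $\mu_S=\delta_h$ and each $\mu_T$ supported in $H_T\cap F^T$.
\end{itemize}
It accepts if no $H_S$ becomes empty.

On $n$ variables there are $O(n^\ell)$ orbits to delete. The second test is a linear system over $\Z_p$ with $O(n^\ell)$ unknowns. All the information needed about $\Gamma$ is a finite table of orbits and of tuples from $F$. So the running time is polynomial.

Suppose that the instance has a solution $s$. We show that no orbit of a tuple $s_S$ is ever deleted. Assume that all of them are still present. Then none of them violates (S2). For the second test at $S$, move $s$ by an automorphism so that $s_S$ is the representative $h$. Theorem~\ref{thm:support} for $\Gamma_h$ gives a coherent family with each $\mu_T$ supported in $H_T\cap F^T$. It has $\mu_S=\delta_h$, because the orbit of $h$ in $\Gamma_h$ is a single tuple. Hence the algorithm accepts.

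Conversely, suppose that the algorithm accepts. The final sets $H_S$ are invariant under automorphisms, so (S3) passes from the representatives to all their elements. They form a strategy of level $\ell$, and Proposition~\ref{prop:sound} gives a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fraisse}, we may replace $\Gamma$ by an $\omega$-categorical language with the same CSP and the same numbers of pp-definable relations. By Proposition~\ref{prop:local}, this language has a quasi edge polymorphism. Now apply Theorem~\ref{thm:edge}.
\end{proof}

\section{Counting and comparing pp-definable relations}\label{sec:more}

For $R\subseteq D^n$, the \emph{$i$th fork relation} consists of the pairs $(r_i,r'_i)$ with $r,r'\in R$ agreeing on $[i-1]$. The basic rigidity property from \cite{BIMMVW} remains true for local operations.

\begin{lemma}\label{lem:forks}
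Let $\Gamma$ be $\omega$-categorical with local $k$-edge operations. Suppose that $R\subseteq R'$ in $\langle\Gamma\rangle_n$ have the same fork relations, and the same projections to sets of fewer than $k$ coordinates. Then $R=R'$.
\end{lemma}

\begin{proof}
Suppose that $h\in R'\setminus R$. Take the least $i$ with $h_{[i]}\notin\proj_{[i]}R$, and a minimal $I\subseteq[i]$ with $h_I\notin\proj_IR$. Then $i\in I$, $|I|\ge k$, and $h_I$ has a neighbor at each coordinate.

Some $r\in R$ agrees with $h$ on $[i-1]$. The pair $(h_i,r_i)$ is a fork of $R'$, and hence of $R$. So $h_i$ is linked through $r_i$ to $h_{I\setminus\{i\}}$ in $\proj_IR$. This contradicts Lemma~\ref{lem:link}.
\end{proof}

\begin{theorem}\label{thm:char}
An $\omega$-categorical model-complete core has few subpowers if and only if it has a quasi edge polymorphism.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:local}, it remains to count the pp-definable relations of a core with local $k$-edge operations. We first count orbits.

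Fix $s\in D^{n-1}$, an orbit $A\subseteq D$, a cover $\theta\prec\alpha$ in $\Con(A)$, and a class $C$ of $\alpha/\theta$. Consider the orbits of the tuples $(x,s)$ with $x\in C$. If the cover is abelian, their number is bounded by a constant.

Otherwise, we claim that the orbit of $(x,s)$ is determined by the orbits of the tuples $(x,s_I)$ with $|I|\le k-2$. Suppose that $x,x'\in C$ contradict this, and take a minimal $I$ for which $(x',s_I)$ is outside the orbit $P$ of $(x,s_I)$. Then $|I|\ge k-1$, and $(x',s_I)$ has a neighbor in $P$ at every coordinate. So Lemma~\ref{lem:criterion} makes the cover abelian, a contradiction.

Going down a maximal chain, we find that each orbit of $(n-1)$-tuples extends to $2^{O(n^{k-2})}$ orbits of $n$-tuples. So there are $2^{O(n^{k-1})}$ orbits on $D^n$.

Fork relations and projections are unions of orbits. By Lemma~\ref{lem:forks}, chains in $\langle\Gamma\rangle_n$ therefore have length $O(n^{k-1})$. Thus each member of $\langle\Gamma\rangle_n$ is generated by $O(n^{k-1})$ orbits, and $|\langle\Gamma\rangle_n|\le2^{O(n^{2k-2})}$.
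\end{proof}

For finite domains, the following consequence is known; see \cite{BCV}.

\begin{corollary}\label{cor:equiv}
Let $\Gamma$ be a constraint language with few subpowers on an arbitrary domain. Then containment and equivalence of pp-formulas over $\Gamma$ are decidable in polynomial time.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:fraisse} and Proposition~\ref{prop:local}, we may assume that $\Gamma$ is $\omega$-categorical with local $k$-edge operations. Choose representatives of the orbits of tuples of length less than $k$, and add their entries as singleton relations. The expansion still has local edge operations, so its CSP is in P.

We can therefore compute the fork relations of any pp-formula, and its projections to fewer than $k$ coordinates, by testing each representative. By Lemma~\ref{lem:forks}, $\phi$ implies $\psi$ if and only if these data agree for $\phi$ and $\phi\wedge\psi$.
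\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Short definitions on infinite domains}

We have shown that short pp-definitions force tractability on every domain, but we have not constructed short definitions. Our results suggest dropping the finiteness assumption from the conjecture of \cite{BK}.

\begin{question}
Does every constraint language with few subpowers, on any domain, have short pp-definitions?
\end{question}

By Lemma~\ref{lem:fraisse}, it is enough to consider $\omega$-categorical languages.

\subsection{Bounding the level}

The exponent of our algorithm depends on the bound $B$, through the product algebra in Corollary~\ref{cor:finite}. We made no attempt to optimize it. The set $F$ is obtained without any explicit bound.

\begin{question}
Let $\Gamma$ have few subpowers and be given as a first-order reduct of a finitely bounded homogeneous structure. Can the tables used by the algorithm be computed from this description?
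\end{question}

\end{document}
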